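\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumerate,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\fB}{\mathcal{B}}
\newcommand{\fE}{\mathcal{E}}
\newcommand{\fH}{\mathcal{H}}
\newcommand{\fJ}{\mathcal{J}}
\newcommand{\fN}{\mathcal{N}}
\newcommand{\fP}{\mathcal{P}}
\newcommand{\fR}{\mathcal{R}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dt}{\Delta t}

\title{Sharp A priori Estimates for the Bellman Optimal Loss\\ with Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

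\begin{document}
\maketitle

\begin{abstract}
For deterministic continuous-time control with a Barron reward, Yin, Zhou, Wen and Luo bounded the Bellman optimal loss of a regularized residual network by $\mathrm{Poly}(|A|)(1-\gamma)^{-2}(m^{-1}+\dt^2+n^{-1/2})$. Here $m$ is the width, $\dt$ the time step and $n$ the sample size. Under their assumptions and for their networks, we replace $n^{-1/2}$ by $n^{-1}$, up to logarithms. Sharing weights across actions further improves the bound to $m^{-1}+\eta^2+|A|/n$, where $\eta$ is proportional to $\gamma\dt/(1-\gamma)$. We show that in dimension $d\gtrsim\ln n$ the minimax loss is $|A|/n+\min\{\eta^2,1/|A|\}$ up to logarithms, so these assumptions force an error that does not decay with $n$. This error disappears when the dynamics is the flow of an unknown vector field of Barron norm at most $K$. For $\gamma=e^{-\beta\dt}$ we then obtain the rate $n^{-\min\{1,\beta/K\}}$, uniformly in $\dt$ and without the curse of dimensionality, and we prove that the exponent is optimal.
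\end{abstract}

\textbf{Keywords:} \emph{A priori} Estimates, Residual Network, Continuous-time Reinforcement Learning, Bellman Optimal Loss, Minimax Rates.

\section{Introduction}

Deep reinforcement learning is often applied to systems that evolve in continuous time. One fixes a time step, records transitions, and trains a network to satisfy the Bellman optimal equation of the discretized system. An \emph{a priori} estimate predicts, from the control problem alone, how well the trained network will satisfy this equation at unseen states. Since states usually have many coordinates, the rate of such an estimate should not deteriorate with the dimension $d$.

Yin, Zhou, Wen and Luo~\cite[Theorem 3.2]{yin} obtained an estimate of this kind. They consider a finite action set $A$, a Barron reward, and deterministic transitions that form a semi-group and are Lipschitz in time. For a residual network trained with a path norm penalty, they bound the Bellman optimal loss by
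\begin{equation}\label{eq:old}
\frac{\mathrm{Poly}(|A|)}{(1-\gamma)^2}\Bigl(\frac1m+\dt^2+\frac1{\sqrt n}\Bigr),
\end{equation}
where we omit logarithms and the norm of the reward. Three questions remain. First, the rate $n^{-1/2}$ is described as nearly optimal in~\cite[Remark 3.5]{yin}, but no lower bound is given, either for this rate or for the prefactor. Second, the term $\dt^2$ survives as $m,n\to\infty$, and it is unclear whether it comes from the problem or from the proof. Third, a fixed discount rate $\beta$ in continuous time corresponds to $\gamma=e^{-\beta\dt}$. In this scaling \eqref{eq:old} stays bounded away from zero for every choice of $m$, $n$ and $\dt$, so a different estimate is needed. This paper addresses all three questions.

\subsection{Contribution}

Our results are as follows. \textbf{1) A Faster Rate under the Same Assumptions:} Theorem~\ref{thm:main} gives the rate $n^{-1}$, up to logarithms, for the networks of~\cite{yin}; only the penalty changes. For a subclass with shared weights it also removes the factor $\mathrm{Poly}(|A|)$, and $(1-\gamma)^{-2}$ remains only in front of $\dt^2$. \textbf{2) The Minimax Rate:} Theorem~\ref{thm:minimax} determines the best possible loss in high dimension, jointly in $n$, $\dt$, $\gamma$ and $|A|$, up to logarithms. \textbf{3) No Discretization Floor for Barron Dynamics:} Theorem~\ref{thm:flow} gives a bound that tends to zero at fixed $\dt$ and is uniform as $\dt\to0$ with $\beta$ fixed. Theorem~\ref{thm:exponent} shows that its exponent cannot be improved.

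\subsection{Related works}

The closest work is~\cite{yin}, and we know of no later improvement of \eqref{eq:old}. We take from it the setting, the explicit solution of the Bellman equation at $\dt=0$, and the realization of a maximum by a binary tree of residual blocks. Fitted Q-iteration with neural networks is analyzed in~\cite{fan,long}, and Duan \emph{et al.}~\cite{duan} use global and local Rademacher complexities to bound Bellman errors. Jentzen \emph{et al.}~\cite{jentzen} approximate Q-functions without the curse of dimensionality, while Lee and Yang~\cite{lee} study the optimization of the Bellman residual. Cheng \emph{et al.}~\cite{cheng} fit a transition model, freeze it, and then minimize a Bellman residual, as we do in Theorem~\ref{thm:flow}. They require a smooth transition density, and their exponent decays with the dimension. The continuous-time guarantees in~\cite{mou,yao} concern diffusions and use ellipticity, which deterministic systems lack.

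Our tools come from learning theory and from model-based control. The weighted path norm and its Rademacher bound are due to E \emph{et al.}~\cite{emw}. The step from $n^{-1/2}$ to $n^{-1}$ rests on the optimistic rates of Srebro \emph{et al.}~\cite{sst}. Random sampling of neurons and lower bounds from orthogonal cosines go back to Barron~\cite{barron}, and the link between residual networks and flows of Barron fields is developed in~\cite{flow}. Networks that unroll Bellman updates appear in~\cite{vin,treeqn}. Bounding value errors by model errors under Lipschitz conditions is standard~\cite{asadi,ramadge}. The ratio $\beta/K$ is known as a H\"older exponent of value functions~\cite{harder}. Here we show that it is also the optimal exponent for learning.

\section{Preliminaries}

Throughout, $c,C,C_0$ are positive absolute constants, $\sigma$ is the ReLU function, and Lipschitz constants refer to the norm $\norm{\cdot}_\infty$.

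\subsection{Continuous-time reinforcement learning and discretization}

Let $S\subseteq[0,1]^d$ be compact, let $A$ be finite, and let $r:S\times A\to\sR$ be the reward. Holding action $a$ for time $t$ moves the state $s$ to $\tilde g(s,a,t)\in S$, where $\tilde g$ is measurable. We fix $\gamma,\dt\in(0,1)$ and write $s'=\tilde g(s,a,\dt)$. The \textbf{Bellman residual} of $Q:S\times A\to\sR$ is
\[
\fE[Q](s,a)=Q(s,a)-r(s,a)-\gamma\max_{a'\in A}Q(s',a').
\]

\begin{assum}[transition function~\cite{yin}]\label{as:g}
For each $a$, the maps $\tilde g(\cdot,a,t)$, $t\ge0$, form a semi-group with $\tilde g(s,a,0)=s$, and $t\mapsto\tilde g(s,a,t)$ is $C_T$-Lipschitz for every $s$.
\end{assum}

The time step will enter our first two theorems only through
\[
\eta=\frac{\gamma\,C_T\dt}{1-\gamma}.
\]

\subsection{Residual network and Barron space}

Following~\cite{emw}, we include biases through a constant input coordinate and write $\bar s=(s,1)$. A residual network of \textbf{size} $(d,m,D,L)$ is
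\[
f(s,\theta)=u^{\top}h^{[L]},\qquad h^{[0]}=W^{[0]}\bar s,\qquad h^{[l]}=h^{[l-1]}+U^{[l]}\sigma(W^{[l]}h^{[l-1]}),\quad 1\le l\le L,
\]
where $h^{[l]}\in\sR^D$ and each block has $m$ neurons. Padding with zeros embeds a network in any larger size.

\begin{defi}[path norms]
With absolute values taken entrywise, set
\[
\norm{\theta}_{\fP,\kappa}=\bigl\lVert\,|u|^{\top}(I+\kappa|U^{[L]}||W^{[L]}|)\cdots(I+\kappa|U^{[1]}||W^{[1]}|)\,|W^{[0]}|\,\bigr\rVert_1 .
\]
The \textbf{weighted path norm} is $\norm{\theta}_{\fP}=\norm{\theta}_{\fP,3}$. For $\Theta=\{\theta(a)\}_{a\in A}$, put $\norm{\Theta}_{\fP}=\sum_a\norm{\theta(a)}_{\fP}$ and $M_\Theta=\max_a\norm{\theta(a)}_{\fP}$. For $\phi\in C(S)$, let $\norm{\phi}_{\fN}\in[0,\infty]$ be the infimum of all $M$ such that $\phi$ is a uniform limit on $S$ of networks, of any sizes, with $\norm{\theta}_{\fP}\le M$.
\end{defi}

\begin{defi}[Barron space]
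The \textbf{Barron norm} $\norm{\phi}_{\fB}$ is the infimum of $\E|u|\norm{w}_1$ over all random $(u,w)\in\sR\times\sR^{d+1}$ with $\phi(s)=\E\,u\sigma(w\cdot\bar s)$ on $S$.
\end{defi}

By reweighting, this norm equals $\inf(\E u^2\norm{w}_1^2)^{1/2}$, which is how we read~\cite[Definition 2.4]{yin}. Weak compactness of bounded signed measures on the $\ell_1$ sphere shows that the infimum is attained. Thus, if it is finite,
\begin{equation}\label{eq:rep}
\phi(s)=\norm{\phi}_{\fB}\,\E\,u\sigma(w\cdot\bar s)\quad\text{for some random $(u,w)$ with } |u|=\norm{w}_1=1 .
\end{equation}
In particular, $\norm{\phi}_{\fB}$ bounds both $\sup_S|\phi|$ and $\Lip\phi$.

\subsection{Rademacher complexity}

For a function class $\fH$ and independent uniform signs $\tau_i$, let
\[
\Rad_n(\fH)=\sup_{x_1,\dots,x_n}\E\sup_{h\in\fH}\Bigl|\frac1n\sum_{i=1}^n\tau_ih(x_i)\Bigr| .
\]
We use two published results.

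\begin{thm}[complexity of residual networks; {\cite[Theorem 2.10]{emw}}]\label{thm:emw}
For every size, the networks on $[0,1]^d$ with $\norm{\theta}_{\fP}\le1$ have $\Rad_n\le3\sqrt{2\ln(2d+2)/n}$.
\end{thm}

These classes are symmetric, so the absolute value in our definition has no effect. They also increase with the size. By monotone convergence and passage to uniform limits, the same bound holds for $\{\phi:\norm{\phi}_{\fN}\le1\}$.

\begin{thm}[optimistic rate; {\cite[Theorem 1]{sst}}]\label{thm:sst}
Suppose that $h^2\le b$ for all $h\in\fH$, and let $x,x_1,\dots,x_n$ be i.i.d. With probability at least $1-\delta$, every $h\in\fH$ satisfies
\[
\E h(x)^2\le\frac2n\sum_{i=1}^nh(x_i)^2+C\Bigl(\ln^3(2n)\Rad_n(\fH)^2+\frac{b\ln(2/\delta)}n\Bigr).
\]
\end{thm}

This is the cited theorem for the loss $t\mapsto t^2$, with the cross term absorbed by $2xy\le x^2+y^2$.

\subsection{Bellman optimal loss minimization}

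Let $\mu$ be any probability measure on $S\times A$; in~\cite{yin} it is uniform. We draw $(s_i,a_i)$, $1\le i\le n$, independently from $\mu$ and observe $s_i'$ and $r(s_i,a_i)$. As in~\cite{yin}, there is no observation noise. Let $\norm{\cdot}_\mu$ and $\norm{\cdot}_n$ be the $L^2$ norms for $\mu$ and for the empirical measure. The \textbf{Bellman optimal loss} and its empirical version are
\[
\fR(Q)=\tfrac12\norm{\fE[Q]}_\mu^2,\qquad \fR_n(Q)=\tfrac12\norm{\fE[Q]}_n^2 .
\]
Fix $\delta\in(0,1)$ and a regularization constant
\begin{equation}\label{eq:lambda}
\lambda\ge C_0\bigl(\ln(2d)\ln^3(2n)+\ln(2/\delta)\bigr),
\end{equation}
with $C_0$ sufficiently large. In particular $\lambda\ge1$.

We use two parametrizations. The first is that of~\cite{yin}, namely $f_\Theta(s,a)=f(s,\theta(a))$. The second builds a function $Q_\Theta$ from \textbf{base networks} $\rho_\Theta(s,a)=f(s,\theta(a))$ of size $(d,m,d+2,L)$. Its simplest instance is
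\begin{equation}\label{eq:Q0}
Q^0_\Theta(s,a)=\rho_\Theta(s,a)+\frac{\gamma}{1-\gamma}\max_{a'}\rho_\Theta(s,a'),
\end{equation}
which is the effective solution of~\cite{yin} with $\rho_\Theta$ in place of $r$. For such a family and a level $\xi\ge0$, the objective is
\begin{equation}\label{eq:J}
\fJ_\xi(\Theta)=\fR_n(Q_\Theta)+\frac\lambda n\sum_{a\in A}\norm{\theta(a)}_{\fP}^2+\xi^2M_\Theta^2 .
\end{equation}
We call $\hat\Theta$ a \textbf{near-minimizer} of an objective $\fJ$ if $\fJ(\hat\Theta)\le2\inf\fJ$. Each objective below has one, since a zero infimum is attained at $\Theta=0$.

\section{Main results}

\subsection{Main theorems}

\begin{assum}[Barron reward]\label{as:r}
We have $B:=\max_a\norm{r(\cdot,a)}_{\fB}<\infty$. We write $\norm{r}_{\fB}^2=\sum_a\norm{r(\cdot,a)}_{\fB}^2$, so that $B^2\le\norm{r}_{\fB}^2\le|A|B^2$.
\end{assum}

Set $\ell=\lceil\log_2|A|\rceil$, $c_A=(7/2)^\ell\le4|A|^2$ and $D_0=(6^\ell+1)(d+3)$.

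\begin{thm}[fast \emph{a priori} bound for Bellman optimal loss]\label{thm:main}
Under Assumptions~\ref{as:g} and~\ref{as:r}, the following hold with probability at least $1-\delta$.
\begin{enumerate}[(i)]
\item Every near-minimizer $\hat\Theta$ of $\fR_n(f_\Theta)+\lambda c_A^2\norm{\Theta}_{\fP}^2/n$ over networks of size $(d,(6^\ell+1)m,D_0,\ell+1)$ satisfies
\[
\fR(f_{\hat\Theta})\le\frac{4B^2}{m}+36B^2\eta^2+\frac{45c_A^4|A|^3}{(1-\gamma)^2}\cdot\frac{\lambda\norm{r}_{\fB}^2}{n}.
\]
\item Every near-minimizer $\hat\Theta$ of $\fJ_\eta$ for the family \eqref{eq:Q0} satisfies
\[
\fR(Q^0_{\hat\Theta})\le\frac{16B^2}{mL}+288B^2\eta^2+\frac{162\,\lambda\norm{r}_{\fB}^2}{n}.
\]
\end{enumerate}
\end{thm}

\begin{remark}
In the explicit form of \eqref{eq:old} in~\cite[Section 4.3]{yin}, the three terms carry the factors $|A|^5$, $|A|^7$ and at least $|A|^{13}$, each multiplied by $\norm{r}_{\fB}^2(1-\gamma)^{-2}$. Part (i) improves all three terms. Part (ii) uses $C_T$ in the penalty. For $L=1$, its functions $Q^0_\Theta$ form a subclass of the networks in (i), by Lemma~\ref{lem:ops}.
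\end{remark}

For the lower bounds, an \textbf{estimator} is any measurable rule that maps the data to a bounded measurable function $\hat Q$ on $S\times A$.

\begin{thm}[minimax rate]\label{thm:minimax}
Let $S=[0,1]^d$ with $d\ge3$, let $\mu$ be uniform, and suppose that $n\ge|A|$ and $0<C_T\dt\le1/2$. Let $p$ be the least positive integer with $\binom{d+p}{p}>\lceil2n/|A|\rceil$. Then
\[
c\Bigl(\frac{|A|}{p^4n}+\min\Bigl\{\eta^2,\frac1{|A|}\Bigr\}\Bigr)
\le\inf_{\hat Q}\sup_{\tilde g,r}\E\fR(\hat Q)\le
C\Bigl(\frac{|A|\ln(2d)\ln^3(2n)}{n}+\min\Bigl\{\eta^2,\frac1{|A|}\Bigr\}\Bigr),
\]
where the supremum is over problems satisfying Assumptions~\ref{as:g} and~\ref{as:r} with $B\le1$. The lower bound already holds for $C^\infty$ flows. If $d\ge\log_2(2n+1)$, then $p\le\lceil\log_2(2n+1)\rceil$.
\end{thm}

\begin{remark}
In high dimension, Theorem~\ref{thm:main}(ii) with $mL\ge n$ is therefore optimal up to logarithms whenever $\eta^2\le1/|A|$. The other branch of the minimum is attained by a function whose greedy policy always plays the same action. A loss of order $1/|A|$ thus gives no information about the quality of the policy.
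\end{remark}

Define the discount rate $\beta$ by $\gamma=e^{-\beta\dt}$. If $\dt\to0$ with $\beta$ fixed, then $\eta\to C_T/\beta$. By Theorem~\ref{thm:minimax}, neither more data nor a finer step can then drive the worst-case loss to zero. We need quantitative regularity of the dynamics in the state variable.

\begin{assum}[Barron dynamics]\label{as:v}
For each $a$, $\tilde g(\cdot,a,t)$ is the flow of an equation $\dot s=v(s,a)$ that leaves $S$ forward invariant. Every coordinate satisfies $\norm{v_j(\cdot,a)}_{\fB}\le K$, where $0<K\dt\le1$.
\end{assum}

This implies Assumption~\ref{as:g} with $C_T=K$. The learner knows $K$ but not $v$. Put
\[
\alpha=\min\Bigl\{1,\frac\beta K\Bigr\},\qquad
\varepsilon^2=d\Bigl(\frac{\ln(2ed)}m+\frac1{L^2}+\frac{\lambda|A|}n\Bigr).
\]
We first fit the displacement $z^*(s,a)=s'-s$. Call $z:[0,1]^d\times A\to\sR^d$ \textbf{admissible} if each $z_j(\cdot,a)$ is a network of size $(d,dm,2d+1,L)$ whose parameter $\theta$ satisfies
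\begin{equation}\label{eq:znorm}
\norm{\theta}_{\fP,\kappa}\le e^{\kappa K\dt}-1\qquad(\kappa=1,3),
\end{equation}
and if $\sum_j\norm{z_j-z_j^*}_n^2\le30(K\dt\,\varepsilon)^2$. Both conditions can be checked from the data. We freeze such a $z$, let $G_a(s)$ be $s+z(s,a)$ clipped coordinatewise to $[0,1]$, and extend \eqref{eq:Q0} on the cube by
\begin{equation}\label{eq:Qk}
Q^{k+1}_\Theta(s,a)=\rho_\Theta(s,a)+\gamma\max_{a'}Q^k_\Theta(G_a(s),a').
\end{equation}

\begin{thm}[\emph{a priori} bound without discretization floor]\label{thm:flow}
Suppose that Assumptions~\ref{as:r} and~\ref{as:v} hold and that $\varepsilon\le1$. Set
\[
H=\Bigl\lceil\frac{\ln(1/\varepsilon)}{\dt\max\{K,\beta\}}\Bigr\rceil,\qquad
\xi=120\,\frac K\beta\,\varepsilon^\alpha\ln\frac e\varepsilon .
\]
An admissible $z$ exists for every sample. With probability at least $1-\delta$, for every admissible $z$ and every near-minimizer $\hat\Theta$ of $\fJ_\xi$ for the family $Q_\Theta^H$,
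\[
\fR(Q^H_{\hat\Theta})\le C\Bigl(\frac{B^2}{mL}+\frac{\lambda\norm{r}_{\fB}^2}n+\frac{B^2K^2}{\beta^2}\,\varepsilon^{2\alpha}\ln^2\frac e\varepsilon\Bigr).
\]
\end{thm}

\begin{remark}
For $m\ge n$, $L\ge\sqrt n$ and fixed $B,K,\beta$, the bound is $(d|A|/n)^\alpha$ up to logarithms, for every $\dt\le1/K$. If instead $\gamma$ is fixed and $\dt$ is small, as in~\cite{yin}, then $\alpha=1$ and $K/\beta=K\dt/\ln(1/\gamma)$. The term $\dt^2$ in \eqref{eq:old} is then multiplied by $\varepsilon^2\ln^2(e/\varepsilon)$. The number of trainable parameters does not depend on $H$, but a direct evaluation of $Q^H_\Theta$ visits $|A|^H$ action sequences. The theorem concerns sample size and makes no claim about running time.
\end{remark}

\begin{thm}[optimality of the exponent]\label{thm:exponent}
Let $K,\beta>0$, $K\dt\le1$, $n\ge|A|$ and $d=\lceil\log_2(2n)\rceil+1$. There are a compact set $S\subseteq[0,1]^d$ and a distribution $\mu$ such that every estimator satisfies
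\[
\sup_{v,r}\E\fR(\hat Q)\ge\frac{c\,n^{-\alpha}}{|A|\ln^6(2n)},
\]
where the supremum is over problems satisfying Assumptions~\ref{as:r} and~\ref{as:v} with $B\le1$.
\end{thm}

Since $d=O(\ln n)$ here, this matches Theorem~\ref{thm:flow} in $n$ up to logarithms. Optimality is meant among bounds valid for all $\mu$: for $\beta\le K$, the distribution we construct is not uniform.

\subsection{Proof sketch}

The proof of \eqref{eq:old} bounds $|\fR-\fR_n|$ uniformly, which costs $n^{-1/2}$. We bound $\fR$ by a multiple of $\fR_n$ instead. The next inequality is homogeneous, so one event covers networks of every norm and no truncation is needed.

\begin{prop}[\emph{a posteriori} bound]\label{prop:post}
There is an event $\Omega$ of probability at least $1-\delta$ on which every function of the form $h(s,a)=\phi_a(s)+\psi(s')$ satisfies
\[
\norm{h}_\mu^2\le2\norm{h}_n^2+\frac\lambda n\Bigl(\sum_{a}\norm{\phi_a}_{\fN}^2+\norm{\psi}_{\fN}^2\Bigr).
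\]
\end{prop}

Applying this to $\fE[f_\Theta]$ gives Theorem~\ref{thm:main}(i). For the other upper bounds we apply it to $\rho_\Theta-r$, whose norm involves neither the maximum over actions nor $(1-\gamma)^{-1}$. The rest of the residual is controlled pointwise.

\begin{prop}[transfer to Bellman optimal loss]\label{prop:transfer}
Suppose that Assumption~\ref{as:r} holds and $\Omega$ occurs. Let a family $Q_\Theta$ and a function $\Gamma\ge0$, both possibly depending on the sample, satisfy $\norm{\Gamma}_\mu,\norm{\Gamma}_n\le\xi$ and
\begin{equation}\label{eq:defect}
\bigl|\fE[Q_\Theta]-(\rho_\Theta-r)\bigr|\le M_\Theta\Gamma\quad\text{on }S\times A\text{ for all }\Theta.
\end{equation}
Then every near-minimizer $\hat\Theta$ of $\fJ_\xi$ satisfies
\[
\fR(Q_{\hat\Theta})\le\frac{16B^2}{mL}+288B^2\xi^2+\frac{162\,\lambda\norm{r}_{\fB}^2}n .
\]
\end{prop}

For $Q^0_\Theta$ we can take $\Gamma=\eta$. For $Q^H_\Theta$, the function $\Gamma$ consists of a truncation error, which decreases with $H$, and the error of $z$ multiplied by a Lipschitz constant, which increases with $H$. Balancing the two produces $\alpha$. The displacement $z^*$ is not assumed to be Barron, and we use depth to approximate it.

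\begin{prop}[learning the displacement]\label{prop:z}
Under Assumption~\ref{as:v}, an admissible $z$ exists for every sample. On $\Omega$, every admissible $z$ satisfies $\sum_j\norm{z_j-z_j^*}_\mu^2\le(41K\dt\,\varepsilon)^2$.
\end{prop}

For the lower bounds we construct pairs of problems that produce the same data, and show that no single function has a small residual for both.

\section{Proof of Theorems}

\subsection{Lemmas for residual networks}

Part (b) of the first lemma is the construction of~\cite[Section 4]{yin}. The second lemma collects standard facts~\cite{barron,emw}.

\begin{lem}[operations on networks]\label{lem:ops}
\begin{enumerate}[(a)]
\item A network is $\norm{\theta}_{\fP,1}$-Lipschitz on $\sR^d$ and is bounded by $\norm{\theta}_{\fP,1}\le\norm{\theta}_{\fP}$ on $[0,1]^d$. The functional $\norm{\cdot}_{\fN}$ is absolutely homogeneous and subadditive.
\item The function $\max_af(\cdot,\theta(a))$ is a network of weighted path norm at most $c_A\norm{\Theta}_{\fP}$. For base networks with $L=1$, the function $Q^0_\Theta(\cdot,a)$ is a network of size $(d,(6^\ell+1)m,D_0,\ell+1)$ and weighted path norm at most $\norm{\theta(a)}_{\fP}+\frac{\gamma c_A}{1-\gamma}\norm{\Theta}_{\fP}$.
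\end{enumerate}
\end{lem}

\begin{proof}
(a) The hidden states for two inputs satisfy $|h^{[l]}-\tilde h^{[l]}|\le(I+|U^{[l]}||W^{[l]}|)|h^{[l-1]}-\tilde h^{[l-1]}|$ entrywise. This gives the Lipschitz bound, and comparison with the input $0\in\sR^{d+1}$ gives the uniform bound. Scaling $u$ scales the function and its norm. To add two networks, equalize their depths with zero blocks and use block-diagonal weights. Widths and path norms then add.

(b) To realize $\sigma(f)$, append a hidden coordinate that starts at zero and a block that writes $\sigma(u^\top h^{[L]})$ into it. This triples the weighted path norm. Hence
\[
\max\{f_1,f_2\}=\tfrac12\bigl(f_1+f_2+\sigma(f_1-f_2)+\sigma(f_2-f_1)\bigr)
\]
turns two networks of size $(d,m,D,L)$ into one of size $(d,6m,6D+4,L+1)$, whose norm is $7/2$ times the sum of their norms. Apply this for $\ell$ rounds, passing unpaired networks on unchanged. The final norm is at most $c_A\norm{\Theta}_{\fP}$ and the final size is at most $(d,6^\ell m,6^\ell(D+1),L+\ell)$. Scaling and adding $\rho_\Theta(\cdot,a)$ gives the last claim.
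\end{proof}

\begin{lem}[Barron functions]\label{lem:barron}
\begin{enumerate}[(a)]
\item We have $\norm{\phi}_{\fN}\le3\norm{\phi}_{\fB}$.
\item For every sample there are base networks with $\norm{\tilde\theta(a)}_{\fP}\le3\norm{r(\cdot,a)}_{\fB}$ and $\norm{\rho_{\tilde\Theta}-r}_n^2\le B^2/(mL)$.
\item For $\omega\in[0,\infty)^d$, the function $\cos(\omega\cdot s)$ has Barron norm at most $1+2\norm{\omega}_1^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Replace the expectation in \eqref{eq:rep} by an average of $mL$ independent neurons. Store $\bar s$ in $d+1$ hidden coordinates, and let each block add $m$ of the neurons to one further coordinate. This network has weighted path norm $3\norm{\phi}_{\fB}$, and its mean squared error at each $s\in S$ is at most $\norm{\phi}_{\fB}^2/(mL)$. Averaging over the sample proves (b). As $mL\to\infty$, the averages converge almost surely on a countable dense subset of $S$. They are equi-Lipschitz, so they converge uniformly, which proves (a).

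For (c), the case $\omega=0$ is clear. Otherwise put $b=\norm{\omega}_1$ and $t=\omega\cdot s/b\in[0,1]$, and use $\cos(bt)=\sigma(1)-b^2\int_0^1\cos(bx)\sigma(t-x)\,dx$.
\end{proof}

\subsection{\emph{A priori} generalization error for Bellman optimal loss}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
Let $\fH$ consist of the functions $h$ with $\sum_a\norm{\phi_a}_{\fN}^2+\norm{\psi}_{\fN}^2\le1$. They satisfy $h^2\le2$. Fix $n$ points, of which $n_a$ have action $a$, and put
\[
Z_a=\sup_{\norm{\phi}_{\fN}\le1}\Bigl|\sum_{i:a_i=a}\tau_i\phi(s_i)\Bigr|,\qquad
Z'=\sup_{\norm{\psi}_{\fN}\le1}\Bigl|\sum_{i}\tau_i\psi(s_i')\Bigr|.
\]
Theorem~\ref{thm:emw} gives $(\E Z_a)^2\le18n_a\ln(2d+2)$. Changing one sign changes $Z_a$ by at most $2$, so $\operatorname{Var}Z_a\le n_a$ by the Efron--Stein inequality. Both bounds hold for $Z'$ with $n$ in place of $n_a$. By the Cauchy--Schwarz and Jensen inequalities,
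\[
\Bigl(\E\sup_{h\in\fH}\Bigl|\sum_i\tau_ih(s_i,a_i)\Bigr|\Bigr)^2\le\sum_a\E Z_a^2+\E Z'^2\le2n\bigl(18\ln(2d+2)+1\bigr).
\]
Theorem~\ref{thm:sst} and \eqref{eq:lambda} now give $\norm{h}_\mu^2\le2\norm{h}_n^2+\lambda/n$ for all $h\in\fH$, with probability at least $1-\delta$. The general case follows by scaling.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Write $h=\rho_\Theta-r$. From \eqref{eq:defect} we get
\begin{equation}\label{eq:three}
\fR(Q_\Theta)\le\norm{h}_\mu^2+\xi^2M_\Theta^2,\quad
\fR_n(Q_\Theta)\le\norm{h}_n^2+\xi^2M_\Theta^2,\quad
\norm{h}_n^2\le4\fR_n(Q_\Theta)+2\xi^2M_\Theta^2 .
\end{equation}
By Lemma~\ref{lem:barron}(a), $\sum_a\norm{h(\cdot,a)}_{\fN}^2\le2\sum_a\norm{\theta(a)}_{\fP}^2+18\norm{r}_{\fB}^2$. Proposition~\ref{prop:post} with $\psi=0$ therefore gives, for every $\Theta$,
\[
\fR(Q_\Theta)\le8\fR_n(Q_\Theta)+5\xi^2M_\Theta^2+\frac{2\lambda}n\sum_a\norm{\theta(a)}_{\fP}^2+\frac{18\lambda}n\norm{r}_{\fB}^2
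\le8\fJ_\xi(\Theta)+\frac{18\lambda}n\norm{r}_{\fB}^2 .
\]
For $\tilde\Theta$ from Lemma~\ref{lem:barron}(b), the middle inequality of \eqref{eq:three} yields
\[
\fJ_\xi(\tilde\Theta)\le\frac{B^2}{mL}+18B^2\xi^2+\frac{9\lambda}n\norm{r}_{\fB}^2 .
\]
The claim follows from $\fJ_\xi(\hat\Theta)\le2\fJ_\xi(\tilde\Theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\Omega$. Since $\max_aQ^0_\Theta=(1-\gamma)^{-1}\max_a\rho_\Theta$,
\begin{equation}\label{eq:identity}
\fE[Q^0_\Theta](s,a)=(\rho_\Theta-r)(s,a)+\frac\gamma{1-\gamma}\Bigl(\max_{a'}\rho_\Theta(s,a')-\max_{a'}\rho_\Theta(s',a')\Bigr).
\end{equation}
The maximum is $M_\Theta$-Lipschitz and $\norm{s'-s}_\infty\le C_T\dt$. Thus \eqref{eq:defect} holds with $\Gamma=\eta$, and Proposition~\ref{prop:transfer} proves (ii). This argument also covers $\gamma=0$.

For (i), denote the objective by $\fJ$. Apply Proposition~\ref{prop:post} with $\phi_a=(f_\Theta-r)(\cdot,a)$ and $\psi=-\gamma\max_af_\Theta(\cdot,a)$. By Lemmas~\ref{lem:ops} and~\ref{lem:barron},
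\[
\fR(f_\Theta)\le2\fR_n(f_\Theta)+\frac\lambda{2n}\bigl((2+c_A^2)\norm{\Theta}_{\fP}^2+18\norm{r}_{\fB}^2\bigr)\le2\fJ(\Theta)+\frac{9\lambda}n\norm{r}_{\fB}^2 .
\]
Take $\tilde\Theta$ from Lemma~\ref{lem:barron}(b) with $L=1$. Lemma~\ref{lem:ops}(b) gives a parameter $\Theta^*$ of the required size such that $f_{\Theta^*}=Q^0_{\tilde\Theta}$ and
\[
\norm{\Theta^*}_{\fP}\le\frac{c_A|A|}{1-\gamma}\norm{\tilde\Theta}_{\fP}\le\frac{3c_A|A|^{3/2}}{1-\gamma}\norm{r}_{\fB}.
\]
By \eqref{eq:identity}, $\fR_n(f_{\Theta^*})\le B^2/m+9B^2\eta^2$. Inserting these two bounds into $\fR(f_{\hat\Theta})\le4\fJ(\Theta^*)+9\lambda\norm{r}_{\fB}^2/n$ proves (i).
\end{proof}

\subsection{\emph{A priori} generalization error for Barron dynamics}

\begin{proof}[Proof of Proposition~\ref{prop:z}]
\textbf{Step 1: construction.} Fix $a$ and omit it from the notation. Let $\tilde v_j$ be an average of $m$ independent neurons from the representation \eqref{eq:rep} of $v_j$. Then $\tilde v$ is $K$-Lipschitz on $\sR^d$. For $y\in S$, Hoeffding's inequality gives $\mathbb P(\norm{\tilde v(y)-v(y)}_\infty^2>t)\le2d\,e^{-mt/(2K^2)}$. Integrating the minimum of this bound and $1$,
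\begin{equation}\label{eq:hoeffding}
\E\norm{\tilde v(y)-v(y)}_\infty^2\le2K^2\ln(2ed)/m .
\end{equation}
Let $\tau=\dt/L$ and define the Euler iterates $z^{[0]}=0$, $z^{[l+1]}=z^{[l]}+\tau\tilde v(s+z^{[l]})$. With hidden state $(\bar s,z^{[l]})$, each coordinate of $z=z^{[L]}$ is a network of size $(d,dm,2d+1,L)$. Let $P_l$ be the largest $\norm{\cdot}_{\fP,\kappa}$-norm of a coordinate of $z^{[l]}$. Then $P_0=0$ and $P_{l+1}\le P_l+\kappa\tau K(1+P_l)$, which gives \eqref{eq:znorm}.

\textbf{Step 2: approximation.} For $s\in S$, let $y_l=\tilde g(s,a,l\tau)\in S$ and $E_l=\norm{s+z^{[l]}-y_l}_\infty$. Since $v$ is bounded by $K$ and is $K$-Lipschitz on $S$,
\[
E_{l+1}\le(1+\tau K)E_l+\tau\norm{\tilde v(y_l)-v(y_l)}_\infty+K^2\tau^2/2,\qquad E_0=0 .
\]
The points $y_l$ do not depend on $\tilde v$. Minkowski's inequality, \eqref{eq:hoeffding} and $K\dt\le1$ give
\[
\E E_L^2\le e^2(K\dt)^2\Bigl(\sqrt{\frac{2\ln(2ed)}m}+\frac1{2L}\Bigr)^2\le30(K\dt)^2\Bigl(\frac{\ln(2ed)}m+\frac1{L^2}\Bigr).
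\]
Carry out the construction for every action and average over the sample. Since $\norm{\cdot}_2^2\le d\norm{\cdot}_\infty^2$, some realization is admissible.

\textbf{Step 3: generalization.} Along $m=L^2=4^i$ the errors in Step 2 are summable. The networks therefore converge almost surely to $z^*$ on a countable dense subset of $S$. They are equi-Lipschitz and $z^*$ is continuous by Gr\"onwall's inequality, so the convergence is uniform. Hence $\norm{z_j^*(\cdot,a)}_{\fN}\le e^{3K\dt}-1\le20K\dt$. For any admissible $z$ it follows that $\norm{(z_j-z_j^*)(\cdot,a)}_{\fN}\le40K\dt$. Applying Proposition~\ref{prop:post} to each coordinate,
\[
\sum_j\norm{z_j-z_j^*}_\mu^2\le60(K\dt\,\varepsilon)^2+\frac{\lambda d|A|}n(40K\dt)^2\le(41K\dt\,\varepsilon)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
We work on $\Omega$. Write $q=e^{K\dt}$, $M=M_\Theta$, $Q^k=Q^k_\Theta$ and $V^k=\max_aQ^k(\cdot,a)$. By \eqref{eq:znorm} and Lemma~\ref{lem:ops}(a), $G_a$ is $q$-Lipschitz and moves points of the cube by at most $q-1$. Since $s'$ lies in the cube, we also have $\norm{G_a(s)-s'}_\infty\le\norm{(z-z^*)(s,a)}_\infty$.

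We have $\Lip V^0\le M/(1-\gamma)$ and $\Lip V^{k+1}\le M+\gamma q\Lip V^k$. By induction,
\[
\gamma\Lip V^H\le M\Lambda,\qquad \Lambda:=\sum_{k\ge0}\gamma^{k+1}q^{\min\{k,H\}} .
\]
Next, $Q^0=\rho_\Theta+\gamma V^0$, so $|Q^1-Q^0|\le\gamma M(q-1)/(1-\gamma)$. The update \eqref{eq:Qk} is a $\gamma$-contraction in the supremum norm, so $|Q^{H+1}-Q^H|$ is at most $\gamma^H$ times this bound. The identity
\[
\fE[Q^H]-(\rho_\Theta-r)=(Q^H-Q^{H+1})+\gamma\bigl(V^H(G_a(s))-V^H(s')\bigr)
\]
now shows that \eqref{eq:defect} holds with
\[
\Gamma(s,a)=\frac{\gamma^{H+1}(q-1)}{1-\gamma}+\Lambda\norm{(z-z^*)(s,a)}_\infty .
\]

Let $T=\ln(1/\varepsilon)/\max\{K,\beta\}$. Then $T\le H\dt\le T+\dt$, $e^{-\beta T}=\varepsilon^\alpha$ and $e^{(K-\beta)_+T}=\varepsilon^{\alpha-1}$. Since $\gamma/(1-\gamma)\le1/(\beta\dt)$ and $q-1\le2K\dt$, the first term of $\Gamma$ is at most $2(K/\beta)\varepsilon^\alpha$. For the second, comparison with an integral gives
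\[
\dt\,\Lambda\le\int_0^\infty e^{-\beta t+K\min\{t,H\dt\}}dt\le e^{K\dt}\Bigl(T+\frac1\beta\Bigr)e^{(K-\beta)_+T}\le\frac e\beta\,\varepsilon^{\alpha-1}\ln\frac e\varepsilon .
\]
By admissibility and Proposition~\ref{prop:z}, both $\norm{\Gamma}_n$ and $\norm{\Gamma}_\mu$ are at most $(2+41e)(K/\beta)\varepsilon^\alpha\ln(e/\varepsilon)\le\xi$. Proposition~\ref{prop:transfer} completes the proof.
\end{proof}

\begin{remark}[bounds in expectation]\label{rem:exp}
Let $B\le1$ and $\delta=1/(2n^2)$. Theorems~\ref{thm:main}(ii) and~\ref{thm:flow} then hold in expectation, with an additional term $C/n$. Indeed, for every sample $\fJ_\xi(\hat\Theta)\le2\fJ_\xi(0)\le1$, so $M_{\hat\Theta}^2\le n$ and $\xi M_{\hat\Theta}\le1$. In the first theorem $\Gamma=\xi=\eta$. In the second, $\norm{z-z^*}_\infty\le3K\dt$ gives $\Gamma\le\xi/\varepsilon\le\xi\sqrt n$. By \eqref{eq:defect}, the loss is at most $Cn$ outside $\Omega$.
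\end{remark}

\subsection{Minimax rates}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\textbf{Step 1: upper bound.} Use Theorem~\ref{thm:main}(ii) and Remark~\ref{rem:exp} with $m=n$ and equality in \eqref{eq:lambda}. For measurability, select the first near-minimizer in an enumeration of the rational parameters. The expected loss is at most $C(\lambda|A|/n+\eta^2)$.

For the other branch, run the same estimator with discount factor $0$ and clip its output to $[-1,1]$. The result $\hat r$ satisfies $\E\norm{\hat r-r}_\mu^2\le C\lambda|A|/n$. Fix an action $a^*$ and set
\[
\hat Q(s,a^*)=\frac1{1-\gamma},\qquad \hat Q(s,a)=\hat r(s,a)+\frac\gamma{1-\gamma}\quad(a\ne a^*).
\]
Then $\max_a\hat Q\equiv1/(1-\gamma)$. The residual is $1-r$ at $a^*$ and $\hat r-r$ elsewhere, so $\E\fR(\hat Q)\le2/|A|+C\lambda|A|/n$.

\textbf{Step 2: unknown reward.} Let $\tilde g(s,a,t)=s$. Then $\fE[\hat Q]=\hat r-r$, where $\hat r=\hat Q-\gamma\max_a\hat Q$ depends only on the data. Put $k=\lceil2n/|A|\rceil$. By the choice of $p$, there are distinct nonzero vectors $\omega_1,\dots,\omega_k$ of nonnegative integers with $\norm{\omega_j}_1\le p$. The functions $\psi_j(s)=\cos(2\pi\omega_j\cdot s)$ are orthogonal in $L^2(S)$ with squared norm $1/2$. Lemma~\ref{lem:barron}(c) gives $\norm{\psi_j}_{\fB}\le80p^2$.

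Let $r(\cdot,a)=\sum_jb_{a,j}\psi_j$, where the vectors $b_a$ are independent and uniform on the sphere of radius $R=(80p^2\sqrt k)^{-1}$ in $\sR^k$. Then $B\le1$. Condition on the points $(s_i,a_i)$. Let $P_a$ be the orthogonal projection onto the coefficient vectors whose function vanishes at every $s_i$ with $a_i=a$. Its rank is at least $k-n_a$, where $n_a$ counts these points. The reflection $b_a\mapsto b_a-2P_ab_a$ preserves the prior and the data, and changes $r(\cdot,a)$ by a function of squared norm $2\norm{P_ab_a}_2^2$. By the parallelogram law,
\[
\E\norm{(\hat r-r)(\cdot,a)}_{L^2(S)}^2\ge\frac12\E\norm{P_ab_a}_2^2\ge\frac{R^2}2\Bigl(1-\frac{\E n_a}k\Bigr)\ge\frac{R^2}4 .
\]
Thus $\E\fR(\hat Q)\ge R^2/8\ge c|A|/(p^4n)$. The last assertion of the theorem follows from $k\le2n$ and the inequality $\binom{d+j}j\ge2^j$ for $j\le d$.

\textbf{Step 3: unknown dynamics.} Write $s=(x,y)$ with $y\in[0,1]^2$, and let $(\varrho,\varphi)$ be polar coordinates of $y$ about $(\frac12,\frac12)$. For every action, take $r=y_1=\frac12+\varrho\cos\varphi$, so that $B\le1$. Divide the range of the coordinate $x_1$ into $2n$ equal intervals. Let $\chi_j$ be a smooth $[0,1]$-valued function supported inside the $j$th interval and equal to $1$ on its middle half. Let $\chi$ be smooth and $[0,1]$-valued, with $\chi=1$ on $[0,\frac14]$ and $\chi=0$ on $[\frac12,\infty)$. For independent uniform signs $\tau_j$, let all actions generate the flow
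\[
\dot x=0,\qquad\dot\varrho=0,\qquad\dot\varphi=\frac{\vartheta}{\dt}\chi(\varrho)\sum_j\tau_j\chi_j(x_1),\qquad\vartheta=\min\{C_T\dt,1-\gamma\}.
\]
This flow is smooth, preserves the cube, and has speed at most $C_T$.

Condition on the data. At least $n$ intervals contain no sample point, and their signs remain uniform. Fix $\varrho\le\frac14$ and an $x$ with $x_1$ in the middle half of such an interval. On the corresponding circle, the transition is a rotation by $\pm\vartheta$ with equal probabilities. Write $V=\max_a\hat Q$ and $V_\pm(\varphi)=V(\varphi\pm\vartheta)$. The squared residual, averaged over the sign, equals
\[
\Bigl(\hat Q(\cdot,a)-r-\gamma\frac{V_++V_-}2\Bigr)^2+\gamma^2\Bigl(\frac{V_+-V_-}2\Bigr)^2 .
\]
Average over $a$, keeping only a maximizing action in the first square, and then average over $\varphi$. Let $\zeta=\frac1{2\pi}\int_0^{2\pi}Ve^{-i\varphi}d\varphi$. By Bessel's inequality and then Cauchy--Schwarz, the result is at least
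\begin{equation}\label{eq:fourier}
\frac1{|A|}\Bigl|(1-\gamma\cos\vartheta)\zeta-\frac\varrho2\Bigr|^2+\gamma^2\sin^2\vartheta\,|\zeta|^2\ge\frac{\varrho^2/4}{|A|+X^2},\qquad X=\frac{1-\gamma\cos\vartheta}{\gamma\sin\vartheta}.
\end{equation}
Since $1-\gamma\cos\vartheta\le\frac32(1-\gamma)$ and $\sin\vartheta\ge\frac34\vartheta$, we have $X\le2/\min\{\eta,\gamma\}$. If $\gamma<\eta$, then $1-\gamma<C_T\dt\le\frac12$. In all cases, therefore, $X\le2/\min\{\eta,\frac12\}$, and \eqref{eq:fourier} is at least $c\varrho^2\min\{\eta^2,1/|A|\}$. The permitted values of $x$ have measure at least $\frac14$. Integrating over them and over the disc $\varrho\le\frac14$ gives $\E\fR(\hat Q)\ge c\min\{\eta^2,1/|A|\}$.

The worst-case risk dominates the average risks in Steps 2 and 3, and hence half of their sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
If $\beta>K$, then $\alpha=1$. The claim follows from Step 2 above, which uses $v=0$ and does not need $d\ge3$. Assume now that $\beta\le K$, so that $\alpha=\beta/K$ and $\gamma\ge e^{-1}$.

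\textbf{Step 1: the problems.} Let $k=d-1$ and $N=2^k\in[2n,4n)$. Take $S=\{0,1\}^k\times[0,1]$, with points $s=(x,y)$, and let $r=y$ for all actions. Set
\[
Z=21k^2\sqrt N,\qquad b=\frac1{4\ln Z}\le\frac14 .
\]
Every function $\chi:\{0,1\}^k\to\{0,1\}$ has a Walsh expansion $\sum_{\omega\in\{0,1\}^k}\hat\chi_\omega\cos(\pi\omega\cdot x)$, and Parseval's identity gives $\sum_\omega|\hat\chi_\omega|\le\sqrt N$. By Lemma~\ref{lem:barron}(c), $\norm{\chi}_{\fB}\le Z$. Let all actions generate the flow
\[
\dot x=0,\qquad\dot y=\frac K{1+5b}\Bigl(\min\{y,b\}-2by+\frac bZ\chi(x)\Bigr).
\]
As $\min\{y,b\}=b-\sigma(b-y)$, the bracket has Barron norm at most $(1+2b)+2b+b$. It is nonnegative at $y=0$ and negative at $y=1$. Hence Assumption~\ref{as:v} holds.

\textbf{Step 2: separation of trajectories.} If $\chi(x)=0$, then $y=0$ is an equilibrium. If $\chi(x)=1$, the solution $y(t)$ starting at $0$ is increasing. As long as $y\le b$, it satisfies
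\[
\dot y\ge K'(y+b/Z),\qquad K'=K\,\frac{1-2b}{1+5b}\ge\frac K{1+14b}.
\]
It follows that $y(t)\ge b-b/Z\ge b/2$ for $t\ge t_*:=(\ln Z)/K'$. Moreover $\beta t_*\le\alpha\ln Z+\frac72$. Let $y_l=y(l\dt)$, and let $\nu$ be the probability measure with mass $(1-\gamma)\gamma^l$ at $y_l$, $l\ge0$. Its mean satisfies
\[
\bar y:=\int y\,d\nu\ge\frac b2\gamma^{\lceil t_*/\dt\rceil}\ge c\,bZ^{-\alpha}.
\]
Under $\mu$, let $x,y,a$ be independent, with $x$ and $a$ uniform. Let $y$ equal $0$ with probability $\frac12$ and be drawn from $\nu$ otherwise. This distribution does not depend on $\chi$.

\textbf{Step 3: the loss.} Draw $\chi$ uniformly and condition on the data. At least half of the $N$ values of $x$ are unobserved, and at each of them $\chi(x)$ is still uniform. Fix such an $x$ and put $V(y)=\max_a\hat Q((x,y),a)$. For $j=0,1$, let $\fE_j(y)$ be the residual at a maximizing action when $\chi(x)=j$. Then $\fE_0(0)=(1-\gamma)V(0)$. Since $V$ is bounded, telescoping gives
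\[
\int\fE_1\,d\nu=(1-\gamma)\sum_{l\ge0}\gamma^l\bigl(V(y_l)-y_l-\gamma V(y_{l+1})\bigr)=(1-\gamma)V(0)-\bar y .
\]
Therefore $\fE_0(0)^2+\int\fE_1^2\,d\nu\ge\bar y^2/2$. The maximizing action has probability $1/|A|$. The definition of $\fR$, the choice of $x$, the value of $\chi(x)$ and the mixture defining $y$ each contribute a factor of at least $\frac12$. We conclude that
\[
\E\fR(\hat Q)\ge\frac{\bar y^2}{32|A|}\ge\frac{c\,n^{-\alpha}}{|A|\ln^6(2n)}.\qedhere
\]
\end{proof}

\section{Conclusion}

Under the assumptions of~\cite{yin}, the minimax Bellman optimal loss in high dimension is $|A|/n+\min\{\eta^2,1/|A|\}$ up to logarithms. The statistical term in \eqref{eq:old} can thus be squared, while a discretization term is unavoidable. For Barron dynamics that term can be removed, and the optimal distribution-free exponent is $\min\{1,\beta/K\}$. As in~\cite{yin}, our bounds assume that a nonconvex training problem is solved, here within a factor of two. They concern the Bellman loss, and guarantees for the greedy policy would need a coverage condition on $\mu$. We have not determined the optimal dependence on the network size, the exact rate for fixed $d$, or whether uniform sampling permits a larger exponent when $\beta<K$.

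\end{document}
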